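# A SHORT REGRET ANALYSIS FOR SKETCHED GENERALIZED LINEAR BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm SGLB learns a generalized linear bandit in one pass while storing only a Frequent Directions sketch of its Hessian. Its regret guarantee was obtained through a $d$-dimensional mix-loss calculation, a comparison with the unsketched Hessian, and a self-bounding inequality. We give a short, self-contained proof for the same algorithm, tuning, and assumptions. The noise is handled by one integral over the real line, the sketch by one telescoping determinant, and the regret by the mean value theorem. The resulting bound is also stronger: the prefactors due to the sketching error disappear, and the confidence set remains valid with a regularizer independent of $d$.

## 1 INTRODUCTION

Generalized linear bandits (GLBs) describe sequential decisions with binary, count, or real-valued feedback (Filippi et al., 2010). An action $x\in\mathbb R^d$ has mean reward $\mu(x^\top\theta_\star)$, where the link $\mu$ is known and $\theta_\star$ is not. For self-concordant links, the leading regret term can depend on the average slope $1/\kappa_\star$ at the optimal actions instead of the worst-case slope $1/\kappa$ (Abeille et al., 2021; Lee et al., 2024). Zhang et al. (2025) achieved this with a one-pass online mirror descent (OMD) estimator. Anonymous (2027), henceforth *the source paper*, replaced the Hessian of that estimator by a sketch with $m<d$ rows. Its main theorem is a regret bound for the resulting algorithm, SGLB.

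The proof of that theorem uses fourteen lemmas, and the sketch enters most of them. We show that three lemmas suffice once the noise and the sketch are treated separately.

**Table 1:** Ingredients of the two analyses of SGLB.

| Step | Source paper | This paper |
|---|---|---|
| Noise | Gaussians on $\mathbb R^d$, variational formula, KL divergence, moments of quadratic forms | One integral over $\mathbb R$ |
| Sketch | Trace corrections, comparison with the full Hessian, approximate monotonicity, two potential bounds | One telescoping determinant |
| Regret | Two classes of rounds, self-bounding step, quadratic inequality | Mean value theorem and Cauchy–Schwarz |
| Lemmas | Seven proved, seven quoted | Three proved, plus Ville's inequality |

**Main Results.** Theorem 1 gives a confidence ellipsoid contained in that of the source paper, constants included. Theorem 2 gives an explicit regret bound that implies the source paper's main theorem and removes its prefactors $(1+\varepsilon_m)^{1/2}$ and $(1+\varepsilon_m)^{3/2}$, where $\varepsilon_m$ is the sketching error. Both results cover unbounded rewards. Apart from Ville's inequality, the proofs use only textbook calculus, probability, and linear algebra.

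**Technical Contribution.** The simplification rests on three observations. First, a reward depends on the parameter only through one scalar, so the probabilistic step can be stated without matrices. Second, the confidence radius and the regret then depend on the sketch through the same sum, which has to be bounded only once. Third, optimism places the optimal, played, and estimated linear predictors in one short interval, where their slopes can be compared directly. Section 4.2 identifies the ideas taken from earlier work.

## 2 PRELIMINARY

This section fixes the model and the algorithm, and states the theorem to be proved.

### 2.1 GENERALIZED LINEAR BANDITS

In round $t$ the learner picks $x_t$ from a finite set $\mathcal X_t\subset\mathbb R^d$ and receives $r_t$. Let $\mathcal F_t$ contain everything observed before $r_t$, including $x_t$. Given $\mathcal F_t$, the reward has density $p_{z_t}$ with $z_t=x_t^\top\theta_\star$, where

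$$p_u(r)=\exp\big((ru-\psi(u))/g\big),\qquad u\in\mathbb R,$$

are probability densities with respect to a fixed base measure. The dispersion $g>0$ is known, and $\mu=\psi'$ is twice differentiable. We use the source paper's assumptions, with $R,S>0$.

**Assumption 1** (Bounded Domain)**.** Actions have norm at most $1$, and $\theta_\star\in\Theta:=\{\theta:\|\theta\|_2\le S\}$.

**Assumption 2** (Bounded Slope)**.** $0<c_\mu\le\mu'\le L_\mu$ on $[-S,S]$.

**Assumption 3** (Self-Concordance)**.** $|\mu''|\le R\mu'$ on $\mathbb R$.

With $z_t^\star=\max_{x\in\mathcal X_t}x^\top\theta_\star$, define

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\mu(z_t^\star)-\mu(z_t)\big),\qquad \frac{T}{\kappa_\star}=\sum_{t=1}^T\mu'(z_t^\star),\qquad \frac1\kappa=\inf_{x\in\cup_t\mathcal X_t,\ \theta\in\Theta}\mu'(x^\top\theta).$$

We write the loss as a function of a scalar, $\ell_t(u)=(\psi(u)-r_tu)/g$, and put $L=L_\mu/g$. Thus $\ell_t''=\mu'/g$, and this function is $RL$-Lipschitz on $[-S,S]$. As usual, $\|x\|_H^2=x^\top Hx$.

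### 2.2 SGLB AND FREQUENT DIRECTIONS

SGLB starts from $\theta_1\in\Theta$ and $B_1=0\in\mathbb R^{m\times d}$. Write $H_t=\lambda I+B_t^\top B_t$ for the sketched Hessian. Given a step size $\eta$ and a radius $\widetilde\beta_t$ computed from the past, round $t$ has three steps.

1. **Selection.** Play $x_t\in\arg\max_{x\in\mathcal X_t}\{x^\top\theta_t+\widetilde\beta_t\|x\|_{H_t^{-1}}\}$ and observe $r_t$.

2. **Estimation.** With $a_t=x_t^\top\theta_t$, set
$$\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\ell_t'(a_t)(x_t^\top\theta-a_t)+\tfrac12\ell_t''(a_t)(x_t^\top\theta-a_t)^2+\tfrac1{2\eta}\|\theta-\theta_t\|_{H_t}^2\Big\}.\tag{1}$$

3. **Sketching.** Put $b_t=x_t^\top\theta_{t+1}$ and $w_t=\ell_t''(b_t)$. Write $\sqrt{w_t}\,x_t^\top$ into the last row of $B_t$, which is zero. Take a thin SVD $U_t\Sigma_tV_t^\top$ of the result, with singular values in decreasing order. Let $\rho_t$ be the square of the $m$-th singular value, and set $B_{t+1}=(\Sigma_t^2-\rho_tI_m)^{1/2}V_t^\top$.

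Step 3 is Frequent Directions (Liberty, 2013; Ghashami et al., 2016). The matrix $V_t\in\mathbb R^{d\times m}$ has orthonormal columns, and

$$H_t^+:=H_t+w_tx_tx_t^\top=H_{t+1}+\rho_tV_tV_t^\top.\tag{2}$$

Let $\bar\rho_t=\sum_{s\le t}\rho_s$. If $\nu_1\ge\dots\ge\nu_d$ are the eigenvalues of $K=\sum_{t\le T}w_tx_tx_t^\top$, the sketching error is

$$\varepsilon_m=\min_{0\le k<m}\frac{\sum_{i>k}\nu_i}{\lambda(m-k)}.$$

### 2.3 THE GUARANTEE OF THE SOURCE PAPER

The source paper takes $\eta=1+RS$ and

$$\begin{aligned}\lambda&=\max\{14d\eta R^2,\ 6\eta RSL\},\\ \widetilde\beta_t^2&=4\lambda S^2+2\eta\ln\frac1\delta+(6\eta^2+\eta)\Big[m\ln\Big(1+\frac{Lt}{m\lambda}\Big)+\frac{d\bar\rho_{t-1}}\lambda\Big].\end{aligned}\tag{3}$$

It writes $\bar\rho_t$ in the radius. Since the radius is computed before the $t$-th sketch update, we read this as the shrinkage accumulated so far. Our confidence statement also holds for the larger value.

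Its Theorem 1 says that $\widetilde\beta_t$ is a valid confidence radius. Its main result, Theorem 2, says that with probability at least $1-\delta$,

$$\mathrm{Regret}_T\lesssim SR(1+\varepsilon_m)^{1/2}\sqrt{(dS^2R+\Phi_m)\Phi_m\frac T{\kappa_\star}}+\kappa S^2R^3(1+\varepsilon_m)^{3/2}(dS^2R+\Phi_m)\Phi_m,\tag{4}$$

where $\Phi_m=m\log T+d\varepsilon_m$.

Here $\lesssim$ hides factors depending on $L_\mu,g,\delta$, and is understood for $R,S\ge1$ and $T\ge2$. Such a normalization is implicit in (4): for Gaussian rewards and an exact sketch, its right side would otherwise vanish as $R\to0$. Our explicit bounds hold for all $R,S>0$.

## 3 A SCALAR ANALYSIS OF THE SKETCHED ESTIMATOR

We first explain what makes the existing confidence proof long, and then state our replacement.

### 3.1 THE BOTTLENECK IN THE EXISTING PROOF

The mix-loss argument compares two Gaussians on $\mathbb R^d$, with covariances proportional to $H_t^{-1}$ and $H_{t+1}^{-1}$. A sketch update lies between these matrices, so shrinkage corrections enter both the expected loss and the KL divergence. The argument also bounds an exponential moment of the squared norm of a $d$-dimensional Gaussian vector. This is the origin of the factor $d$ in $\lambda$.

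### 3.2 PROPOSED ANALYSIS

**Reduction to One Dimension.** Let $q_t=\|x_t\|_{H_t^{-1}}^2\le1/\lambda$. In one round, the squared estimation error grows by at most $2\eta D_t$, where

$$D_t:=\ell_t(z_t)-\ell_t(b_t)-\frac{(b_t-a_t)^2}{3\eta q_t}.\tag{5}$$

We set $D_t=0$ if $x_t=0$. The quantity $D_t$ is a penalized log-likelihood ratio for one observation from a one-parameter family. We show that choosing $b_t$ after seeing $r_t$ costs only $\frac12\ln(1+3\eta w_tq_t)$, however the choice is made.

**A Single Potential.** The only sum left to control is $\sum_{s\le t}\ln(1+w_sq_s)$. It is at most

$$\Gamma_t:=m\ln\Big(1+\frac{Lt}{m\lambda}\Big)+\frac{m\bar\rho_t}\lambda .$$

**Theorem 1** (Confidence Ellipsoid)**.** *Suppose Assumptions 1–3 hold. Let $\delta\in(0,1]$, $\eta=1+RS$, and $\lambda\ge\lambda_0:=\max\{14\eta R^2,6\eta RSL\}$. Define*

$$\beta_t^2=4\lambda S^2+2\eta\ln\frac1\delta+3\eta^2\Gamma_t,\qquad t\ge0.$$

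*With probability at least $1-\delta$, simultaneously for all $t\ge1$,*

$$\|\theta_t-\theta_\star\|_{H_t}\le\beta_{t-1}\qquad\text{and}\qquad\|\theta_{t+1}-\theta_\star\|_{H_t}\le\beta_t.\tag{6}$$

The proof is in Appendix A. The tuning (3) satisfies $\lambda\ge\lambda_0$ and, term by term, $\widetilde\beta_t\ge\beta_{t-1}$. Hence the source paper's Theorem 1 follows.

## 4 ANALYSIS AND DISCUSSION

We now state the regret bound and relate the proof to earlier work.

### 4.1 REGRET ANALYSIS

**Theorem 2** (Regret Bound)**.** *In the setting of Theorem 1, run SGLB with radii $\widetilde\beta_t\ge\beta_{t-1}$. Put $\bar\beta=\max\{\beta_T,\widetilde\beta_1,\dots,\widetilde\beta_T\}$ and $G=g+L_\mu/\lambda$. With probability at least $1-\delta$,*

$$\mathrm{Regret}_T\le2\bar\beta\sqrt{G\,\Gamma_T\,\frac T{\kappa_\star}}+6\kappa RL_\mu G\,\bar\beta^2\,\Gamma_T.\tag{7}$$

*In particular, with $\Psi_m=m\log T+m\varepsilon_m$, the tuning (3) gives*

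$$\mathrm{Regret}_T\lesssim SR\sqrt{(dS^2R+\Phi_m)\Psi_m\frac T{\kappa_\star}}+\kappa S^2R^3(dS^2R+\Phi_m)\Psi_m.\tag{8}$$

The proof is in Appendix B. Since $\Psi_m\le\Phi_m$, the bound (8) implies (4).

**Regret Dependence.** The explicit dependence on $d$ in (8) comes only from the tuning (3). With $\lambda=\lambda_0$ and $\widetilde\beta_t=\beta_{t-1}$, the factor $dS^2R+\Phi_m$ becomes $S^2R+\Psi_m$. For an exact sketch, the leading term is then $\widetilde O(m\sqrt{T/\kappa_\star})$ instead of $\widetilde O(\sqrt{dmT/\kappa_\star})$. For an inexact sketch this retuning need not help, because $\varepsilon_m$ has $\lambda$ in its denominator.

### 4.2 DISCUSSION

**Comparison with Mix-Loss Analyses.** The closest confidence proof is that of Zhang et al. (2025), which the source paper adapts. The extensions by Kim et al. (2026) and Lee & Oh (2026) retain its $d$-dimensional mix loss. Our Lemma 1 is the one-round, scalar form of its deterministic step, and we claim no novelty for it. That step builds on Faury et al. (2022) and Zhang & Sugiyama (2023), and on the self-concordance bounds of Faury et al. (2020) and Abeille et al. (2021).

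Combining a likelihood mixture with Ville's inequality is classical (Robbins, 1970), and was applied to OMD by Lee & Oh (2025) and Zhang et al. (2025). Bounding a mixture from below with a shifted Gaussian appears in Kakade & Ng (2004). Up to normalization, the integral in our Lemma 2 is the mixture of Zhang et al. (2025), marginalized along $x_t$. Our change is to marginalize before estimating anything. The shifted Gaussian then needs no relation to $H_{t+1}$, and its variance can be chosen so that the remaining terms cancel. This removes the matrix calculations, the sketch, and the dimension from the probabilistic step.

**Comparison with Sketched Bandits.** Kuzborskij et al. (2019) analyze Frequent Directions for linear bandits, and He et al. (2026) do so for multinomial logistic bandits. Like (4), their bounds carry the sketching error as a prefactor. We instead telescope the determinant of the sketched matrix itself and pay $m\rho_t/\lambda$ per round. This accounting is due to Luo et al. (2016), in full-information online learning. The bound on total shrinkage is that of Ghashami et al. (2016); see Liberty (2022) for a short proof. Lemma 3 reproves both facts.

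**Comparison with Self-Bounding Arguments.** The source paper expands the regret at the played action. It then converts $\sum_t\mu'(z_t)$ into $T/\kappa_\star+R\cdot\mathrm{Regret}_T$, following Abeille et al. (2021), and solves for the regret. We keep the idea of Faury et al. (2020) that differences of slopes may be charged to a lower-order term proportional to $\kappa$. Applying it to $z_t^\star$ and $b_t$ at once produces $\kappa_\star$ directly, so the regret never appears on the right-hand side.

## 5 CONCLUSION

The guarantee for SGLB follows from a one-step inequality, a scalar likelihood bound, and a determinant bound. Keeping them separate shortens the proof and sharpens the result. We have not addressed the choice of sketch size, or whether the polynomial dependence on $S$ can be reduced.

## REFERENCES

M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

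Anonymous. Sketch-aware generalized linear bandits: Efficient one-pass updates via Frequent Directions. Under review at *ICLR*, 2027.

L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.

M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5):1762–1792, 2016.

L. He, Y.-J. Zhang, S. Yang, and L. Zhang. Efficient multinomial logistic bandit via Frequent Directions. arXiv:2606.11968, 2026.

S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. *NeurIPS*, 2004.

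S. Kim, J. Lee, and S.-Y. Yun. A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions. arXiv:2602.10971, 2026.

I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.

J. Lee and M. Oh. Improved online confidence bounds for multinomial logistic bandits. *ICML*, 2025.

J. Lee and M. Oh. Nonstationary generalized linear bandits with discounted online mirror descent. arXiv:2605.25590, 2026.

J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024.

E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.

E. Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. *NeurIPS*, 2016.

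H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41(5):1397–1409, 1970.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

Y.-J. Zhang and M. Sugiyama. Online (multinomial) logistic bandit: Improved regret and constant computation cost. *NeurIPS*, 2023.

Y.-J. Zhang, S.-A. Xu, P. Zhao, and M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*, 2025.

## A PROOF OF THEOREM 1

Appendix A.1 derives the theorem from three lemmas, which are proved in Appendix A.2.

### A.1 MAIN PROOF

**Roadmap.** Lemma 1 bounds the estimation error by $\sum_sD_s$. Lemma 2 bounds this sum by the potential, and Lemma 3 bounds the potential. We use Ville's inequality (Ville, 1939): a nonnegative supermartingale with $M_0=1$ satisfies $\Pr[\sup_tM_t\ge1/\delta]\le\delta$.

*Proof of Theorem 1.* By (2), $H_{s+1}\preceq H_s^+$. Also $\|\theta_1-\theta_\star\|_{H_1}^2\le4\lambda S^2\le\beta_0^2$. Iterating Lemma 1 therefore gives

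$$\|\theta_{t+1}-\theta_\star\|_{H_t^+}^2\le4\lambda S^2+2\eta\sum_{s\le t}D_s.\tag{9}$$

Define
$$M_t=\prod_{s\le t}\frac{e^{D_s}}{\sqrt{1+3\eta w_sq_s}}.$$
A round with $x_s=0$ contributes the factor $1$. For any other round, apply Lemma 2 conditionally on $\mathcal F_s$, with $(z,a,b)=(z_s,a_s,b_s)$ and $\alpha=3\eta q_s/2$. This is allowed because $z_s,a_s,q_s$ are $\mathcal F_s$-measurable and $9R^2\alpha\le27\eta R^2/(2\lambda)\le27/28$. Thus $M_t$ is a nonnegative supermartingale with respect to $(\mathcal F_{t+1})_{t\ge0}$.

With probability at least $1-\delta$, we have $M_t\le1/\delta$ for all $t$. On this event,

$$\sum_{s\le t}D_s\le\ln\frac1\delta+\frac12\sum_{s\le t}\ln(1+3\eta w_sq_s)\le\ln\frac1\delta+\frac{3\eta}2\Gamma_t,$$

by Bernoulli's inequality $1+3\eta u\le(1+u)^{3\eta}$ and Lemma 3. Substituting into (9) yields $\|\theta_{t+1}-\theta_\star\|_{H_t^+}\le\beta_t$. Since $H_t^+$ dominates both $H_{t+1}$ and $H_t$, both parts of (6) follow. □

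### A.2 SUPPORTING LEMMAS

**Lemma 1** (One-Step Inequality)**.** *If $\eta=1+RS$ and $\lambda\ge6\eta RSL$, then*

$$\|\theta_{t+1}-\theta_\star\|_{H_t^+}^2\le\|\theta_t-\theta_\star\|_{H_t}^2+2\eta D_t.$$

*Proof.* If $x_t=0$, then $\theta_{t+1}=\theta_t$ and $H_t^+=H_t$, so equality holds. Otherwise, drop the index from $\ell,a,b,z,w,q,H$, and note that $a,b,z\in[-S,S]$. Put $y=\ell'(a)+\ell''(a)(b-a)$.

The optimality condition of (1), tested at $\theta_\star$, reads
$$\eta y(z-b)+(\theta_{t+1}-\theta_t)^\top H(\theta_\star-\theta_{t+1})\ge0.$$
Expanding squares and using $(b-a)^2\le q\|\theta_{t+1}-\theta_t\|_H^2$, we obtain

$$\|\theta_{t+1}-\theta_\star\|_H^2\le\|\theta_t-\theta_\star\|_H^2+2\eta y(z-b)-\frac{(b-a)^2}q.\tag{10}$$

Since $\ell''$ is $RL$-Lipschitz on $[-S,S]$, we have $|y-\ell'(b)|\le RL(b-a)^2/2$. With $|z-b|\le2S$ and $6\eta RSL\le\lambda\le1/q$, this gives

$$2\eta\big(y-\ell'(b)\big)(z-b)\le2\eta RSL(b-a)^2\le\frac{(b-a)^2}{3q}.\tag{11}$$

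Finally, $f(v)=\ell''(b+v(z-b))$ satisfies $|f'|\le2RSf$, so
$$w=f(0)=-\int_0^1\big((1-v)^2f(v)\big)'\,dv\le(2+2RS)\int_0^1(1-v)f(v)\,dv.$$
Multiplying by $(z-b)^2$ and applying Taylor's formula with integral remainder gives

$$w(z-b)^2\le2\eta\big(\ell(z)-\ell(b)-\ell'(b)(z-b)\big).\tag{12}$$

Add (10)–(12), and use $\|\theta_{t+1}-\theta_\star\|_{H_t^+}^2=\|\theta_{t+1}-\theta_\star\|_H^2+w(z-b)^2$. □

**Lemma 2** (Scalar Likelihood Bound)**.** *Fix $z,a\in\mathbb R$ and $\alpha>0$ with $9R^2\alpha\le1$. Let $r\sim p_z$ and $\ell(u)=-\ln p_u(r)$. For every measurable real function $b=b(r)$,*

$$\mathbb E\left[\frac{\exp\big(\ell(z)-\ell(b)-(b-a)^2/(2\alpha)\big)}{\sqrt{1+2\alpha\ell''(b)}}\right]\le1.$$

*Proof.* Let $F(u)=\ell(u)-\ell(z)+(u-a)^2/(2\alpha)$. For fixed $u$, the likelihood ratio $e^{\ell(z)-\ell(u)}$ has mean $1$. By Tonelli's theorem,

$$\mathbb E\int_{\mathbb R}e^{-F(u)}\,du=\sqrt{2\pi\alpha}.\tag{13}$$

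Now fix $r$, and define $\sigma>0$ by $\sigma^{-2}=\alpha^{-1}+2\ell''(b)$. Then $R\sigma\le1/3$. Assumption 3 gives $\ell''(b+v)\le\ell''(b)e^{R|v|}$. For a standard normal $Z$, Taylor's theorem and $\mathbb E_ZZ=0$ therefore yield

$$\mathbb E_ZF(b+\sigma Z)\le F(b)+\frac{\sigma^2}2\Big(\frac1\alpha+\ell''(b)\,\mathbb E_Z\big[Z^2e^{|Z|/3}\big]\Big)\le F(b)+\frac12.$$

The last step uses $|Z|\le1+Z^2/4$, which gives $\mathbb E_Z[Z^2e^{|Z|/3}]\le e^{1/3}(6/5)^{3/2}<2$. By a change of variables and Jensen's inequality,

$$\int_{\mathbb R}e^{-F(u)}\,du=\sqrt{2\pi}\,\sigma\,\mathbb E_Z\,e^{Z^2/2-F(b+\sigma Z)}\ge\sqrt{2\pi}\,\sigma\,e^{-F(b)}.$$

Take the expectation over $r$, apply (13), and note that $\sigma/\sqrt\alpha=(1+2\alpha\ell''(b))^{-1/2}$. □

**Lemma 3** (Sketched Potential)**.** *For every $t$, $\sum_{s\le t}\ln(1+w_sq_s)\le\Gamma_t$. Moreover, $\bar\rho_T\le\lambda\varepsilon_m$.*

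*Proof.* The matrix $H_s^+$ is obtained from $H_{s+1}$ by adding $\rho_s$ to $m$ eigenvalues, each of which is at least $\lambda$. By the matrix determinant lemma,

$$1+w_sq_s=\frac{\det H_s^+}{\det H_s}\le e^{m\rho_s/\lambda}\,\frac{\det H_{s+1}}{\det H_s}.$$

The product over $s\le t$ telescopes. The matrix $B_{t+1}^\top B_{t+1}$ has rank at most $m$ and, by (2), trace at most $Lt$. Hence AM–GM gives $\det H_{t+1}/\det H_1\le(1+Lt/(m\lambda))^m$, which proves the first claim.

For the second claim, summing (2) shows that
$$E:=K-B_{T+1}^\top B_{T+1}=\sum_{t\le T}\rho_tV_tV_t^\top.$$
So $\operatorname{Tr}E=m\bar\rho_T$, $E\preceq\bar\rho_TI$, and $E\preceq K$. Computing the trace in an eigenbasis of $K$ gives $m\bar\rho_T\le k\bar\rho_T+\sum_{i>k}\nu_i$ for each $0\le k<m$. Rearranging gives $\bar\rho_T\le\lambda\varepsilon_m$. □

## B PROOF OF THEOREM 2

**Roadmap.** We bound the regret of one round by the mean value theorem, sum using Lemma 3, and substitute the tuning.

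*Proof of Theorem 2.* Work on the event (6), and let $h_t=\bar\beta\sqrt{q_t}$.

**Bounding One Round.** Let $x_t^\star$ be an optimal action. The first part of (6) and the selection rule give

$$z_t\le z_t^\star\le x_t^{\star\top}\theta_t+\widetilde\beta_t\|x_t^\star\|_{H_t^{-1}}\le a_t+h_t\le z_t+2h_t.$$

The second part of (6) gives $|b_t-z_t|\le h_t$. Every $\zeta\in[z_t,z_t^\star]$ is thus within $3h_t$ of both $z_t^\star$ and $b_t$. All these points lie in $[-S,S]$, where $\mu'$ is $RL_\mu$-Lipschitz, so

$$\mu'(\zeta)\le\min\{\mu'(z_t^\star),\mu'(b_t)\}+3RL_\mu h_t.$$

The minimum is at most the geometric mean. The mean value theorem now gives

$$\mu(z_t^\star)-\mu(z_t)\le2\bar\beta\sqrt{\mu'(z_t^\star)}\sqrt{\mu'(b_t)q_t}+6RL_\mu\bar\beta^2q_t.\tag{14}$$

**Summing over Rounds.** We have $w_tq_t\le L/\lambda$, and $u\le(1+u)\ln(1+u)$ for $u\ge0$. By Lemma 3,

$$\sum_{t\le T}\mu'(b_t)q_t=g\sum_{t\le T}w_tq_t\le g\Big(1+\frac L\lambda\Big)\Gamma_T=G\,\Gamma_T.$$

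Sum (14) over $t$. Apply Cauchy–Schwarz to the first term, and $q_t\le\kappa\mu'(b_t)q_t$ to the second. This proves (7).

**Substituting the Tuning.** For $R,S\ge1$ we have $\eta\le2RS$ and $\lambda\ge1$. Hence $G\lesssim1$, and Lemma 3 gives $\Gamma_T\lesssim\Psi_m$. Under (3), $\lambda\lesssim dS^2R^3$, so

$$\bar\beta^2\lesssim\lambda S^2+\eta^2\Phi_m\lesssim S^2R^2(dS^2R+\Phi_m).$$

Inserting these estimates into (7) proves (8), and therefore (4). For the alternative tuning in Section 4.1, $\lambda_0\lesssim S^2R^3$ gives $\bar\beta^2\lesssim S^2R^2(S^2R+\Psi_m)$ in the same way. □
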